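\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\minimize}{minimize}
\DeclareMathOperator*{\maximize}{maximize}
\newcommand{\subject}{\text{subject to}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{ON THE SIZE OF THE PIVOTS IN A SHORT PIVOTING SEQUENCE\\
FOR A CONVEX QUADRATIC PROGRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Forsgren and Wang showed that a solvable linear program in canonical
  form has an optimal basis that can be assembled one row and one
  column at a time, with nonnegative primal and dual solutions at
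  every stage. We determine how far this extends to solvable convex
  quadratic programs in canonical form. If the Hessian has rank at
  most $\rho$, there is such a sequence in which each pivot adds at
  most $\lfloor\rho/2\rfloor+2$ rows and columns in total. For every
  $\rho$, we construct a program showing that this number cannot be
  lowered, even if the sequence may have any length and may also
  discard rows and columns. In particular, pivots of the size used in
  linear programming suffice for rank one but not for rank two.

  For the projection of a point onto a polyhedron in the nonnegative
  orthant of $\RR^n$, with $n=5,8,11,\dots$, a variant of the
  construction forces a pivot involving at least $(n+1)/3$ rows and
  columns. The lower bounds apply to sequences that keep both
  solutions nonnegative. They are not bounds on the running time of
  active-set methods.
\end{abstract}

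\section{Introduction}

Much of the theory of pivoting carries over from linear to convex
quadratic programming. The basis matrix is replaced by a
Karush--Kuhn--Tucker matrix, which is kept nonsingular while one or
two indices are changed at a time. Examples are principal pivoting
methods~\cite{CPS92} and primal and dual active-set
methods~\cite{FGW16}. This paper concerns a property of linear
programs for which the passage to a quadratic objective requires much
larger pivots.

Let $A$ be an $m\times n$ matrix, let $H$ be a symmetric positive
semidefinite $n\times n$ matrix, and consider
\[
(PQP)\quad
\begin{array}{ll}
\displaystyle\minimize_{x\in\RR^n} & c^Tx+\frac12x^THx\\[4pt]
\subject & Ax\ge b,\\
         & x\ge0,
\end{array}
\qquad
(DQP)\quad
\begin{array}{ll}
\displaystyle\maximize_{x\in\RR^n,\,y\in\RR^m} & b^Ty-\frac12x^THx\\[4pt]
\subject & A^Ty-Hx\le c,\\
         & y\ge0.
\end{array}
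\]
A set $R$ of row indices and a set $C$ of column indices of $A$
determine the equations
\begin{equation}\label{eq:kkt}
K_{RC}\begin{pmatrix}x_C\\ y_R\end{pmatrix}
=\begin{pmatrix}-c_C\\ b_R\end{pmatrix},
\qquad\text{where}\quad
K_{RC}=\begin{pmatrix}H_{CC}&-A_{RC}^T\\ A_{RC}&0\end{pmatrix}.
\end{equation}
We call $(R,C)$ a \emph{basis} if $K_{RC}$ is nonsingular, and a
\emph{nonnegative basis} if, in addition, $x_C\ge0$ and $y_R\ge0$. In
that case, $(x_C,y_R)$ solves the pair of programs obtained by keeping
only the rows in $R$ and the columns in $C$. The pair
$(\emptyset,\emptyset)$ represents the origin and counts as a
nonnegative basis. The \emph{order} of the pivot between two bases is
the number of row indices plus the number of column indices that
belong to exactly one of them.

For $H=0$, Forsgren and Wang~\cite{FW19} proved that if both programs
are feasible, then a nested sequence of nonnegative bases leads from
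the origin to an optimal basis, each pivot adding one row and one
column. Their pivots thus have order two. We ask what order is needed
when $H\ne0$, and show that for feasible pairs with
$\rank(H)\le\rho$ the answer in the worst case is exactly
\[
\lfloor\rho/2\rfloor+2.
\]
The main result is the lower bound. For each $d\ge1$ we give a program
with $4d+3$ variables, $3d+3$ constraints and a diagonal Hessian of
rank $2d$, whose only optimal basis differs from every other
nonnegative basis in at least $d+2$ indices. Since the optimal basis
is isolated, nothing is gained by allowing sequences that are long or
not nested.

We then turn to the nearest-point problem, for which $H=I$. If the
only constraints are $x\ge0$, pivots of order one suffice. With
additional constraints that involve at most three variables each, we
show that order at least $(n+1)/3$ can be necessary for
$n=5,8,11,\dots$.

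The closest earlier result is that of~\cite{FW19}, and we use its
strategy of dismantling the final basis. We know of no earlier bounds
on the order required for nonnegative bases of a general convex
quadratic program. Fukuda, L\"uthi and Namiki~\cite{FLN97} and Fukuda
and Terlaky~\cite{FT99} obtain short sequences of admissible pivots,
in the former paper also for linear complementarity problems, but
their intermediate bases need not be nonnegative. Isolated bases do
occur for complementarity problems with a $P$-matrix. In the cyclic
example of Morris~\cite{Mor02}, with equations $z_i+2z_{i+1}=1$, a
proper principal subsystem with a nonnegative solution cannot contain
two consecutive indices. That matrix lacks the symmetry of $K_{RC}$,
but we take from it the idea of letting one deletion propagate along a
chain.

\section{Existence of a short pivoting sequence for a convex quadratic
  program}\label{sec:upper}

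Write $\varphi(x)=c^Tx+\frac12x^THx$. A solution of \eqref{eq:kkt} is
always extended by zeros outside $C$ and $R$. A nonnegative basis is
\emph{optimal} if the extended vectors satisfy
\[
Ax-b\ge0,\qquad Hx+c-A^Ty\ge0.
\]
They are then optimal to $(PQP)$ and $(DQP)$. We will use the theorem
of Frank and Wolfe~\cite{FW56} that a quadratic function which is
bounded below on a nonempty polyhedron attains its minimum there. The
constraints being linear, Lagrange multipliers exist at the minimizer.

Degeneracy will be handled by perturbation. For fixed $A$ and $H$,
call $(b,c)$ \emph{regular} if \eqref{eq:kkt} has no solution for any
pair $(R,C)$ with $K_{RC}$ singular. The vectors that are not regular
form a finite union of proper subspaces, so the regular ones are
dense. The first two lemmas are standard.

\begin{lemma}[Existence of an optimal basis]\label{lem:opt}
  If $(PQP)$ and $(DQP)$ are feasible, there is an optimal basis.
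\end{lemma}

\begin{proof}
  Choose regular $(b^k,c^k)\to(b,c)$ with $b^k\le b$ and $c^k\ge c$.
  Both perturbed programs are feasible. By weak duality and the
  Frank--Wolfe theorem, the perturbed primal has a solution $x^k$ with
  multipliers $y^k$. Let $C$ and $R$ be their supports.
  Complementarity gives \eqref{eq:kkt} for the perturbed data, so by
  regularity $(R,C)$ is a basis, optimal for these data. Some pair
  $(R,C)$ occurs for infinitely many $k$, and by continuity it is
  optimal for $(b,c)$.
\end{proof}

\begin{lemma}\label{lem:dim}
  If $(R,C)$ is a basis, then $A_{RC}$ has full row rank and
  \[
  |R|\le|C|\le|R|+\rank(H_{CC}).
  \]
\end{lemma}

\begin{proof}
  The last $|R|$ rows of $K_{RC}$ are linearly independent, which
  gives the rank statement and the first inequality. The first $|C|$
  columns are linearly independent, which gives the second.
\end{proof}

Next we give three ways of reducing a basis. The first removes a
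single column and an unspecified number of rows, and the second does
the opposite. Both adapt the classical observation that the
perpendicular from an interior point of a polytope to the nearest
facet hyperplane lands in the facet. The third is the reduction
of~\cite{FW19}, for which we include a short proof.

\begin{lemma}\label{lem:three}
  Assume that $(b,c)$ is regular. Let
  $(R,C)\ne(\emptyset,\emptyset)$ be a basis whose solution satisfies
  $x_C>0$ and $y_R>0$. Put $\delta=|C|-|R|$ and
  $\rho_C=\rank(H_{CC})$.
  \begin{enumerate}
  \item[(a)] If $\delta>0$, there is a nonnegative basis
    $(R',C\setminus\{j\})$ with $R'\subseteq R$ and $j\in C$.
  \item[(b)] If $\delta<\rho_C$, there is a nonnegative basis
    $(R\setminus\{i\},C')$ with $i\in R$ and $C'\subseteq C$.
  \item[(c)] If $\rho_C=0$, there is a nonnegative basis
    $(R\setminus\{i\},C\setminus\{j\})$ with $i\in R$ and $j\in C$.
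  \end{enumerate}
\end{lemma}

\begin{proof}
  Rows outside $R$ and columns outside $C$ play no role, so we discard
  them, drop the subscripts, and denote the solution by $(x^*,y^*)$.
  By regularity, it is enough in each case to exhibit a nonnegative
  solution of \eqref{eq:kkt} for the smaller pair.

  (a) Let $P=\{x:Ax\ge b\}$, with no sign restriction on $x$. We have
  \begin{equation}\label{eq:unique}
  \varphi(x)-\varphi(x^*)=(y^*)^T(Ax-b)+\tfrac12(x-x^*)^TH(x-x^*).
  \end{equation}
  On $P$ this is nonnegative. It vanishes there only if $A(x-x^*)=0$
  and $H(x-x^*)=0$, which implies $x=x^*$ because $K_{RC}$ is
  nonsingular. Hence $x^*$ is the unique minimizer of $\varphi$ on $P$.

  Since $\delta>0$, there is $\Delta x\ne0$ with $A\Delta x=0$. The
  line $x^*+t\Delta x$ lies in $P$ and meets a coordinate hyperplane.
  The union of the polyhedra $P_j=\{x\in P:x_j=0\}$ is therefore
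  nonempty, and $\varphi$ attains its minimum on this union, say at
  $\bar x\in P_j$. As $\bar x\ne x^*$, we have
  $\varphi(\bar x)>\varphi(x^*)$. If $\bar x_l<0$ for some $l$, the
  open segment from $x^*$ to $\bar x$ would contain a point of $P_l$,
  and by convexity its value would be less than $\varphi(\bar x)$.
  Thus $\bar x\ge0$.

  Optimality of $\bar x$ on $P_j$ gives $\bar y\ge0$ with
  $\bar y^T(A\bar x-b)=0$ and $(H\bar x+c-A^T\bar y)_l=0$ for all
  $l\ne j$. Let $R'$ be the support of $\bar y$. Then
  $(\bar x,\bar y)$ solves \eqref{eq:kkt} for $(R',C\setminus\{j\})$.

  (b) For $y$ of unrestricted sign, define the concave function
  \[
  \psi(y)=\inf_{x\ge0}\,\{\varphi(x)-y^T(Ax-b)\},
  \]
  which may take the value $-\infty$. We have
  $\psi(y)\le\varphi(x^*)$, with equality if and only if $x^*$ attains
  the infimum. Since $x^*>0$, this means $A^Ty=Hx^*+c$, and since $A$
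  has full row rank, it means $y=y^*$. Hence $y^*$ is the unique
  maximizer of $\psi$.

  The space $\range(H)\cap\range(A^T)$ has dimension at least
  $\rho_C-\delta>0$, so there are vectors with
  $H\Delta x=A^T\Delta y\ne0$. For $y=y^*+t\Delta y$, the expression
  in braces has the unconstrained minimizer $x^*+t\Delta x$. Thus
  $\psi$ is finite on a line, and this line meets a coordinate
  hyperplane. Put $\gamma_l=\sup\{\psi(y):y_l=0\}$ and choose $i$ with
  $\gamma_i$ as large as possible. Then $\gamma_i$ is finite.

  Now minimize $\varphi(x)$ subject to $x\ge0$ and $(Ax)_l=b_l$ for
  all $l\ne i$. The point $x^*$ is feasible and $\gamma_i$ is a lower
  bound, so there are a solution $\bar x$ and multipliers $\bar y$
  with
  \[
  \bar y_i=0,\qquad H\bar x+c-A^T\bar y\ge0,\qquad
  \bar x^T(H\bar x+c-A^T\bar y)=0.
  \]
  These conditions show that
  $\psi(\bar y)=\varphi(\bar x)\ge\gamma_i$. Therefore
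  $\psi(\bar y)=\gamma_i$, and $\gamma_i<\psi(y^*)$ because
  $\bar y\ne y^*$. If $\bar y_l<0$ for some $l$, the open segment from
  $y^*$ to $\bar y$ would contain a point with $y_l=0$, and concavity
  would give $\gamma_l>\gamma_i$. Thus $\bar y\ge0$. Let $C'$ be the
  support of $\bar x$. Then $(\bar x,\bar y)$ solves \eqref{eq:kkt}
  for $(R\setminus\{i\},C')$.

  (c) Here $H=0$, and $A$ is square and nonsingular by
  Lemma~\ref{lem:dim}. Let $B=A^{-1}$ and choose $i$ and $j$ to
  maximize $|B_{ji}|/(x_j^*y_i^*)$. With $e_i$ and $e_j$ denoting unit
  vectors, set
  \[
  \bar x=x^*-\frac{x_j^*}{B_{ji}}Be_i,\qquad
  \bar y=y^*-\frac{y_i^*}{B_{ji}}B^Te_j.
  \]
  The choice of $i$ and $j$ makes both vectors nonnegative, and
  $\bar x_j=\bar y_i=0$. Moreover, $A\bar x-b$ is a multiple of $e_i$
  and $A^T\bar y-c$ is a multiple of $e_j$, as required.
\end{proof}

Lemma~\ref{lem:dim} limits the number of additional indices lost in
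(a) and (b). Taking the better of the two reductions is what halves
the rank.

\begin{lemma}\label{lem:reduce}
  Let $(b,c)$ be arbitrary, let $(R,C)\ne(\emptyset,\emptyset)$ be a
  nonnegative basis, and define $\delta$ and $\rho_C$ as in
  Lemma~\ref{lem:three}. Then there is a nonnegative basis $(R',C')$
  with $R'\subseteq R$, $C'\subseteq C$ and
  \[
  1\le|R\setminus R'|+|C\setminus C'|\le\min\{\delta,\rho_C-\delta\}+2 .
  \]
\end{lemma}

\begin{proof}
  By Lemma~\ref{lem:dim}, $0\le\delta\le\rho_C$. Suppose first that
  the assumptions of Lemma~\ref{lem:three} hold. If $\rho_C=0$, use
  part (c). If $\rho_C>0$ and $\delta\le\rho_C-\delta$, then part (b)
  applies. Lemma~\ref{lem:dim} gives $|C'|\ge|R|-1$, so one row and at
  most $\delta+1$ columns are removed. If $\delta>\rho_C-\delta$, then
  part (a) applies. Lemma~\ref{lem:dim} gives $|R'|\ge|C|-1-\rho_C$,
  so one column and at most $\rho_C-\delta+1$ rows are removed.

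  In general, $(b,c)$ lies in the closure of the open set of data for
  which the solution belonging to $(R,C)$ is strictly positive. Take a
  sequence of regular points of this set converging to $(b,c)$. The
  same basis $(R',C')$ is obtained for infinitely many of them, and by
  continuity it is nonnegative for $(b,c)$.
\end{proof}

Repeating the reduction and reading the result backwards gives the
upper bound.

\begin{theorem}\label{thm:upper}
  Let $H$ be positive semidefinite with $\rank(H)\le\rho$, and let
  $(PQP)$ and $(DQP)$ be feasible. Then there are nonnegative bases
  $(R_k,C_k)$, $k=0,\dots,r$, with $r\le m+n$, such that
  $(R_0,C_0)=(\emptyset,\emptyset)$, the basis $(R_r,C_r)$ is optimal,
  and, for $k=1,\dots,r$,
  \[
  R_{k-1}\subseteq R_k,\qquad C_{k-1}\subseteq C_k,\qquad
  1\le|R_k\setminus R_{k-1}|+|C_k\setminus C_{k-1}|
  \le\lfloor\rho/2\rfloor+2.
  \]
\end{theorem}

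\begin{proof}
  Start from the basis given by Lemma~\ref{lem:opt} and apply
  Lemma~\ref{lem:reduce} until no index remains. This takes at most
  $m+n$ steps, and at each of them
  $\min\{\delta,\rho_C-\delta\}\le\lfloor\rho/2\rfloor$. Number the
  bases in reverse order.
\end{proof}

For $\rho\le1$, the proof shows that each pivot adds at most one row
and at most one column. For $\rho=0$ it adds exactly one of each,
which is the theorem of~\cite{FW19}.

\section{Isolating the optimal basis of a convex quadratic
  program}\label{sec:lower}

We now construct programs for which the bound of
Theorem~\ref{thm:upper} is attained. Rows and columns alternate along
a chain that is divided into $d+1$ groups, and each of the $d$ joints
between groups contributes two to the rank of $H$. The data are chosen
so that a deletion anywhere forces a deletion in every group.

Fix an integer $d\ge1$ and a group length $L\in\{4,6\}$. The value
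$L=6$ gives the sharp bound, and $L=4$ is used in
Section~\ref{sec:near}. Let $N=L(d+1)$ and divide $\{1,\dots,N\}$ into
the groups
\[
G_s=\{Ls+1,\dots,Ls+L\},\qquad s=0,\dots,d.
\]
Give each index $a$ a sign $\sigma_a=\pm1$, using in every group the
pattern
\begin{equation}\label{eq:pattern}
(+,-,-,+)\quad\text{if }L=4,\qquad
(+,-,-,-,+,+)\quad\text{if }L=6.
\end{equation}
In either pattern the first and last signs are positive, the second is
negative, and both signs occur among the odd positions as well as
among the even positions. Put
\[
\eps=\frac1{10d},\qquad g_s=1+\eps^2(d-s)^2,\qquad h_s=1+\eps^2s^2,
\qquad s=0,\dots,d.
\]
Then $\eps\le0.1$, and
\begin{equation}\label{eq:gh}
1\le g_s,h_s\le1.01,\qquad
|g_{s+1}-g_s|<\eps/5,\qquad |h_{s+1}-h_s|<\eps/5.
\end{equation}

The matrix $A$ has a row for each odd $a\in\{1,\dots,N\}$, with
multiplier denoted by $z_a$. It has a column for each even $a$, with
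variable denoted by $z_a$, and $d$ further columns with variables
$\xi_1,\dots,\xi_d$. Thus $m=N/2$ and $n=N/2+d$. The nonzero entries
of row $a$ are
\[
\begin{array}{rl}
\sigma_a\sigma_{a+1} & \text{in column $a+1$},\\
-\sigma_a\sigma_{a-1} & \text{in column $a-1$, if $a>1$},\\
1 & \text{in the column of $\xi_s$, if $a=Ls+1$ with $1\le s\le d$}.
\end{array}
\]
The Hessian $H$ is diagonal. For $s=1,\dots,d$, its entry is $\eps$
for column $Ls$ and $1/\eps$ for the column of $\xi_s$. All other
entries are zero, so $\rank(H)=2d$. Finally, let $(x^*,y^*)$ be the
positive vector with components
\[
z_a^*=g_s\ \ (a\in G_s\text{ even}),\qquad
z_a^*=h_s\ \ (a\in G_s\text{ odd}),\qquad \xi_s^*=3,
\]
and set $b=Ax^*$ and $c=A^Ty^*-Hx^*$. Then $(x^*,y^*)$ solves
\eqref{eq:kkt} for the \emph{full pair}, consisting of all rows and
all columns.

It is convenient to measure deviations from this point by
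\[
\theta_a=\sigma_a(z_a^*-z_a),\qquad \omega_s=3-\xi_s,\qquad
\theta_0=\theta_{N+1}=0.
\]
By substitution, the equation of \eqref{eq:kkt} that belongs to a
given row or column becomes, with $s$ ranging over $1,\dots,d$,
\begin{equation}\label{eq:chain}
\begin{aligned}
\theta_{a+1}&=\theta_{a-1}-\eps\theta_a &&\text{for the index }a=Ls,\\
\theta_{a+1}&=\theta_{a-1}-\omega_s &&\text{for the index }a=Ls+1,\\
\theta_{a+1}&=\theta_{a-1} &&\text{for any other index }a\in\{1,\dots,N\},\\
\omega_s&=\eps\theta_{Ls+1} &&\text{for the column of }\xi_s.
\end{aligned}
\end{equation}

In Lemmas~\ref{lem:elim}, \ref{lem:every} and~\ref{lem:extra}, we fix
a pair $(R,C)$, not necessarily a basis, and a nonnegative solution of
\eqref{eq:kkt} for this pair. We denote by $T$ the set of indices in
$\{1,\dots,N\}$ that lie in neither $R$ nor $C$. The first step is to
eliminate the variables $\xi_s$.

\begin{lemma}\label{lem:elim}
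  Let $\kappa_a=\eps$ if $a\in\{Ls,Ls+1\}$ for some $1\le s\le d$, and
  let $\kappa_a=0$ otherwise. Then, for $a=1,\dots,N$,
  \begin{align}
  \sigma_a\theta_a&\le z_a^*, &&\text{with equality if }a\in T,
  \label{eq:bound}\\
  \theta_{a+1}&=\theta_{a-1}-\kappa_a\theta_a &&\text{if }a\notin T.
  \label{eq:rec}
  \end{align}
  Moreover, $T$ is empty only if $(R,C)$ is the full pair.
\end{lemma}

\begin{proof}
  Statement \eqref{eq:bound} says that $z_a\ge0$, with $z_a=0$ on $T$.
  Let $a=Ls+1\notin T$ with $1\le s\le d$. Since $\sigma_{a-1}=1$ and
  $\sigma_{a+1}=-1$, the equation for row $a$ gives
  \[
  \omega_s=\theta_{a-1}-\theta_{a+1}\le g_{s-1}+g_s<3.
  \]
  Hence $\xi_s>0$. The column of $\xi_s$ therefore belongs to $C$, and
  its equation gives $\omega_s=\eps\theta_a$. Both remaining
  statements follow.
\end{proof}

Within a group, \eqref{eq:rec} merely copies one value $X$ along the
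even indices and one value $Y$ along the odd indices. Across a joint,
these values change to $Y'=Y-\eps X$ and then $X'=X-\eps Y'$. In other
words, the vector $v=(X,Y)$ is multiplied by $F$, where
\[
F=\begin{pmatrix}1+\eps^2&-\eps\\-\eps&1\end{pmatrix},\qquad
F^{-1}=\begin{pmatrix}1&\eps\\ \eps&1+\eps^2\end{pmatrix},\qquad
F+F^{-1}=(2+\eps^2)I.
\]
The bounds \eqref{eq:bound} in group $s$ correspond to the norm
\[
\|v\|_s=\max\{|X|/g_s,\ |Y|/h_s\}.
\]
The key property of the data is that, along a nonzero solution of the
recurrence, this norm has no local minimum.

\begin{lemma}\label{lem:norm}
  Let $0\le s\le d$ and $v=(X,Y)\ne0$. Assume that $X=0$ if $s=0$ and
  that $Y=0$ if $s=d$. Then $s<d$ and $\|Fv\|_{s+1}<\|v\|_s$, or $s>0$
  and $\|F^{-1}v\|_{s-1}<\|v\|_s$.
\end{lemma}

\begin{proof}
  If $s=0$, then $\|v\|_0=|Y|$ and $Fv=(-\eps Y,Y)$, so the claim
  follows from $h_1>1$. If $s=d$, then $\|v\|_d=|X|$ and
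  $F^{-1}v=(X,\eps X)$, so it follows from $g_{d-1}>1$. Now let
  $0<s<d$, scale $v$ so that $\|v\|_s=1$, and write $Fv=(X',Y')$ and
  $F^{-1}v=(X'',Y'')$. We may replace $v$ by $-v$ when convenient.

  First, suppose that $|X|\ge1/2$ and $|Y|\ge1/2$. If the signs agree,
  take $X,Y>0$. From $Y'=Y-\eps X$, $X'=X-\eps Y'$ and \eqref{eq:gh}
  we obtain
  \[
  1/3<Y'\le h_s-\eps/2<h_{s+1},\qquad 0<X'<g_s-\eps/3<g_{s+1}.
  \]
  Thus $\|Fv\|_{s+1}<1$. If the signs differ, take $X>0>Y$. From
  $X''=X+\eps Y$ and $Y''=Y+\eps X''$ we obtain
  \[
  1/3<X''\le g_s-\eps/2<g_{s-1},\qquad 0<-Y''<h_s-\eps/3<h_{s-1}.
  \]
  Thus $\|F^{-1}v\|_{s-1}<1$.

  Next, suppose that $|Y|<1/2$. Then we may take $X=g_s$. Both $|Y'|$
  and $|Y''|$ are less than one. Both $X'$ and $X''$ are positive, and
  \[
  X'+X''=(2+\eps^2)g_s<2g_s+2\eps^2=g_{s+1}+g_{s-1}.
  \]
  Hence $X'<g_{s+1}$ or $X''<g_{s-1}$, and the claim follows.

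  Finally, suppose that $|X|<1/2$. Then we may take $Y=h_s$. Now
  $|X'|$ and $|X''|$ are less than one, while $Y'$ and $Y''$ are
  positive with sum $(2+\eps^2)h_s<h_{s+1}+h_{s-1}$. The claim follows
  in the same way.
\end{proof}

This yields a minimum principle, by which one deletion spreads to all
groups.

\begin{lemma}\label{lem:every}
  If $(R,C)$ is not the full pair, then $T$ meets every group.
\end{lemma}

\begin{proof}
  Call a group \emph{intact} if it is disjoint from $T$. On an intact
  group $G_s$, \eqref{eq:rec} shows that $\theta$ has a common value
  $X$ at the even indices and a common value $Y$ at the odd indices.
  Put $v_s=(X,Y)$. Both signs occur at both parities, so
  \eqref{eq:bound} gives $\|v_s\|_s\le1$. If $s=0$, the equation at
  $a=1$ gives $X=0$. If $s=d$, the equation at $a=N$ gives $Y=0$.

  Let $G_s$ be intact with $s<d$, and write $Fv_s=(X',Y')$. Follow
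  \eqref{eq:rec} into $G_{s+1}$. It gives the value $Y'$ at odd
  indices and $X'$ at even indices, up to and including the first
  index of $T$ in $G_{s+1}$, if there is one. At such an index,
  $|\theta_a|=z_a^*$. Consequently,
  \begin{equation}\label{eq:fwd}
  G_{s+1}\text{ is intact and }v_{s+1}=Fv_s,
  \qquad\text{or}\qquad\|Fv_s\|_{s+1}\ge1.
  \end{equation}
  If $G_s$ is intact with $s>0$, following \eqref{eq:rec} backwards
  shows likewise that
  \begin{equation}\label{eq:bwd}
  G_{s-1}\text{ is intact and }v_{s-1}=F^{-1}v_s,
  \qquad\text{or}\qquad\|F^{-1}v_s\|_{s-1}\ge1.
  \end{equation}

  Suppose that an intact group exists, and choose one for which
  $\|v_s\|_s$ is smallest. By \eqref{eq:fwd} and \eqref{eq:bwd},
  neither conclusion of Lemma~\ref{lem:norm} holds for $v_s$. Hence
  $v_s=0$. But then \eqref{eq:fwd} and \eqref{eq:bwd} show that the
  neighboring groups are intact with zero vectors, and by induction
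  all groups are intact. Thus $T$ is empty, contrary to
  Lemma~\ref{lem:elim}.
\end{proof}

So far we have $|T|\ge d+1$. The longer pattern in \eqref{eq:pattern}
is designed to force one more deletion.

\begin{lemma}\label{lem:extra}
  If $L=6$ and $(R,C)$ is not the full pair, then $|T|\ge d+2$.
\end{lemma}

\begin{proof}
  Otherwise, by Lemma~\ref{lem:every}, $T$ has exactly one index in
  each group. Note that $\theta_a\ne0$ for $a\in T$. If the index $a$
  of $T$ in $G_0$ were even, \eqref{eq:rec} would give
  $\theta_a=\theta_0=0$, so it is odd. If the index $a$ of $T$ in
  $G_d$ were odd, \eqref{eq:rec} would give $\theta_a=\theta_{N+1}=0$,
  so it is even. Hence, for some $s$, the set $T$ contains an odd
  index $i\in G_s$ and an even index $j\in G_{s+1}$.

  Equation \eqref{eq:rec} holds for $i<a<j$. Thus $\theta$ has common
  values $X$ and $Y$ at the even and odd indices $a\ge i$ of $G_s$,
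  and common values $X'$ and $Y'$ at the even and odd indices
  $a\le j$ of $G_{s+1}$, where $(X',Y')=F(X,Y)$. By \eqref{eq:bound},
  $Y=\sigma_ih_s$ and $X'=\sigma_jg_{s+1}$. Solving for the other two
  values gives
  \[
  (1+\eps^2)X=X'+\eps Y,\qquad (1+\eps^2)Y'=Y-\eps X'.
  \]

  If $\sigma_i=\sigma_j$, then \eqref{eq:gh} yields
  \[
  (1+\eps^2)\sigma_iX=g_{s+1}+\eps h_s>g_s+4\eps/5>(1+\eps^2)g_s.
  \]
  There is an even $a>i$ in $G_s$ with $\sigma_a=\sigma_i$: take
  position 6 of the group if $i$ is in position 1 or 5, and position 4
  if $i$ is in position 3. At this index \eqref{eq:bound} fails.

  If $\sigma_i=-\sigma_j$, then
  \[
  (1+\eps^2)\sigma_iY'=h_s+\eps g_{s+1}>h_{s+1}+4\eps/5
  >(1+\eps^2)h_{s+1}.
  \]
  There is an odd $a<j$ in $G_{s+1}$ with
  $\sigma_a=-\sigma_j=\sigma_i$: take position 1 if $j$ is in position
  2 or 4, and position 3 if $j$ is in position 6. Again
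  \eqref{eq:bound} fails.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:lower}
  For every integer $d\ge1$ there is a feasible pair $(PQP)$, $(DQP)$
  with $m=3d+3$ and $n=4d+3$ that has the following properties.
  \begin{enumerate}
  \item[(a)] The Hessian is diagonal and positive semidefinite, of
    rank $2d$. The matrix $A$ has entries in $\{0,\pm1\}$, with at
    most three nonzeros in each row and two in each column.
  \item[(b)] There is exactly one optimal basis, and every other
    nonnegative basis differs from it in at least $d+2$ indices.
  \item[(c)] Property (b) persists under all sufficiently small
    perturbations of $b$ and $c$.
  \end{enumerate}
  Consequently, for every integer $\rho\ge0$, the bound
  $\lfloor\rho/2\rfloor+2$ in Theorem~\ref{thm:upper} is best
  possible, even for sequences of nonnegative bases that are not
  nested and have arbitrary length.
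\end{theorem}

\begin{proof}
  Use the construction with $L=6$. Both programs are feasible at
  $(x^*,y^*)$, and (a) holds by inspection.

  We check that the full pair is a basis. A null vector of its matrix
  corresponds to a solution of all the equations \eqref{eq:chain}.
  Such a solution has common values $v_0=(0,Y)$ on $G_0$ and
  $v_s=F^sv_0$ on $G_s$, and the second component of $v_d$ is zero.
  For $D=\diag(1,-1)$, all entries of $DFD$ are positive, so
  $(F^d)_{22}>0$. Hence $Y=0$, and $\theta$ and $\omega$ vanish. The
  full pair is therefore a basis, and it is optimal.

  Let $(x,y)$ be the solution belonging to any optimal basis. By
  \eqref{eq:unique}, $x=x^*>0$, so this basis contains all columns.
  Then $A^Ty=Hx^*+c=A^Ty^*$, so $y=y^*>0$, and it contains all rows.
  Together with Lemma~\ref{lem:extra}, this proves (b).

  The set of bases does not depend on $(b,c)$, and each basic solution
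  is continuous in $(b,c)$. A small perturbation therefore creates no
  new nonnegative basis. It also leaves the solution for the full pair
  strictly positive, so the preceding uniqueness argument still
  applies. This proves (c).

  For $\rho\ge2$, take $d=\lfloor\rho/2\rfloor$. Any sequence of
  nonnegative bases from the origin to the optimal basis enters the
  latter by a pivot of order at least $d+2$. For $\rho\le1$, minimize
  $x$ subject to $x\ge1$ and $x\ge0$. The only bases are the origin
  and the full pair, so order two is needed.
\end{proof}

\section{Projecting a point onto a polyhedron}\label{sec:near}

The Hessian in Theorem~\ref{thm:lower} is singular, and one might hope
that strict convexity restores small pivots. To see that it does not,
consider the nearest-point problem
\[
(NP)\quad
\begin{array}{ll}
\displaystyle\minimize_{x\in\RR^n} & \frac12\|x-u\|_2^2\\[4pt]
\subject & Ax\ge b,\\
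         & x\ge0,
\end{array}
\]
which, up to a constant, is $(PQP)$ with $H=I$ and $c=-u$. If $m=0$,
the positive components of $u$ may be added one at a time. To treat
$m>0$, we first regularize the construction of
Section~\ref{sec:lower}. Continuity alone is not enough here, since
pairs with a singular matrix may turn into bases.

\begin{lemma}\label{lem:strict}
  In the construction of Section~\ref{sec:lower}, replace $H$ by
  $H+\eta I$ and $c$ by $c-\eta x^*$. For all sufficiently small
  $\eta>0$, every nonnegative basis other than the full pair omits an
  index from every group.
\end{lemma}

\begin{proof}
  If not, there are a sequence $\eta_k\downarrow0$, a group $G_s$ and
  a fixed pair $(R,C)$, not full but containing $G_s$, for which
  \eqref{eq:kkt} has a nonnegative solution for every $\eta_k$. Let
  $J$ be the maximal interval of $\{1,\dots,N\}$ that contains $G_s$
  and is contained in $R\cup C$. Discard from the pair all indices of
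  $\{1,\dots,N\}\setminus J$, and the columns of all $\xi_t$ with
  $Lt+1\notin J$. The remaining equations involve none of the
  discarded unknowns. The smaller pair, again denoted by $(R,C)$,
  therefore still has a nonnegative solution $w^k$ for every $\eta_k$.

  If $w^k$ has a bounded subsequence, a limit point is a nonnegative
  solution for $\eta=0$. This contradicts Lemma~\ref{lem:every}, which
  does not require $(R,C)$ to be a basis.

  Otherwise, $w^k/\|w^k\|_2$ has a limit point that is a nonzero,
  nonnegative null vector of $K_{RC}$ for $\eta=0$. Denote its
  components, extended by zeros, by $\bar z_a$ and $\bar\xi_t$, and
  put $\theta_a=-\sigma_a\bar z_a$ and $\omega_t=-\bar\xi_t$. These
  numbers satisfy the equations \eqref{eq:chain} that belong to $R$
  and $C$, and $\sigma_a\theta_a\le0$. On $G_s$, the vector $\theta$
  is constant at each parity and both signs occur at each parity, so
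  $\theta$ vanishes on $G_s$.

  Observe that $\theta_{Lt+1}=0$ implies $\omega_t=0$, whether or not
  the column of $\xi_t$ belongs to $C$. Hence, if $\theta$ vanishes at
  $a\in J$ and at one neighbor of $a$, the equation for $a$ makes it
  vanish at the other neighbor. It follows that $\theta$ vanishes on
  $J$ and that $\omega=0$. The null vector is then zero, a
  contradiction.
\end{proof}

\begin{theorem}\label{thm:near}
  For every integer $d\ge1$ there is a feasible problem $(NP)$ with
  $n=3d+2$, $m=2d+2$ and at most three nonzeros in each row of $A$,
  such that there is exactly one optimal basis and every other
  nonnegative basis differs from it in at least $(n+1)/3$ indices. On
  the other hand, for every feasible problem $(NP)$, there is a nested
  sequence of nonnegative bases from the origin to an optimal basis
  with pivots of order at most $\lfloor n/2\rfloor+2$.
\end{theorem}

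\begin{proof}
  Take $L=4$ and choose $\eta$ as in Lemma~\ref{lem:strict}. The
  columns with even indices form a nonsingular bidiagonal submatrix of
  $A$, and $H+\eta I$ is positive definite, so the full pair is a
  basis. Its solution is $(x^*,y^*)>0$, and as in the proof of
  Theorem~\ref{thm:lower} it is the only optimal basis. By
  Lemma~\ref{lem:strict}, every other nonnegative basis omits at least
  $d+1=(n+1)/3$ indices.

  The change of variables $x\mapsto(H+\eta I)^{1/2}x$ turns the
  Hessian into the identity. Being a positive diagonal scaling, it
  preserves the bases, the signs of their solutions and the sparsity
  pattern of $A$. This proves the first statement. The second is
  Theorem~\ref{thm:upper} with $\rho=n$, since $(DQP)$ is always
  feasible when $H=I$.
\end{proof}

\section{Summary}

The short pivoting sequence of Forsgren and Wang extends to solvable
convex quadratic programs in canonical form with $\rank(H)\le\rho$,
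provided that pivots of order $\lfloor\rho/2\rfloor+2$ are allowed. No
smaller order works for all such programs. The obstruction is an
optimal basis with no other nonnegative basis nearby. It occurs for
sparse constraints and a diagonal Hessian, and it survives small
perturbations of $b$ and $c$. Pivots of order two already fail for a
program with seven variables, six constraints and a Hessian of rank
two.

The large pivots are caused entirely by the sign conditions. If these
are dropped, order two suffices for every rank. Indeed, changing the
sign of $y_R$ makes a basis matrix symmetric, and its inverse then has
a nonsingular principal submatrix of order one or two, as in diagonal
pivoting~\cite{BP71}. By Jacobi's identity for complementary minors,
deleting the corresponding indices leaves a basis.

Our bound is exact in terms of the rank, but not in terms of the
number of variables. For nearest-point problems with $n=3d+2$,
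Theorem~\ref{thm:near} places the worst-case order between $(n+1)/3$
and $\lfloor n/2\rfloor+2$. We leave open where in this range it lies.

\end{document}
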